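# On the Price of Intermediate Re-sequencing in Lossless Time-Sensitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lossless network, a re-sequencing buffer does not increase the worst-case delay measured at its own output, so re-sequencing is regarded as free. We show that it is not free inside the network, and we compute its price. Flows are leaky-bucket constrained and are not re-shaped. Each node has a bounded-delay switching fabric and a queue with a strict rate-latency service curve and no limit on its peak rate.

First, for queues that may serve in any order, we give a delay bound for every topology and every placement of buffers. It is the exact worst case in trees. It is also exact in feed-forward networks and rings for worst-case constant propagation delays, and in every topology if these delays may increase arbitrarily slowly. On a line, it is exponential in the number of buffers. Second, for the same queues, we find the exact stability region of rings. In a symmetric ring, re-sequencing each flow at $k$ equally spaced points reduces the critical utilization from $1$ to $2/(k+1)$. Third, for FIFO queues that are each followed by re-sequencing, an arbitrarily small reordering time offset in the fabrics makes total flow analysis exact in every topology, for worst-case constant propagation delays. Last, we show that instability at arbitrarily low utilization also occurs with constant-rate links and two priority queues.

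## I. Introduction

Time-sensitive networks give hard delay guarantees while tolerating some packet reordering. Order is restored by re-sequencing buffers, which IETF DetNet allows at the destination and at intermediate nodes [2], [3]. Mohammadpour and Le Boudec [1] gave a worst-case theory of these buffers. They proved that, without losses, the worst-case delay from the source to the output of a buffer equals that from the source to its input. They concluded that placement does not affect delay in a lossless network, and their case studies, computed with total flow analysis (TFA), agree.

Their theorem concerns a single buffer, whereas placement concerns the whole network. A queue slows down a burst, and a buffer that waits for one late packet puts the burst together again. The same data can then keep a second queue busy. This raises three questions. What is the true worst-case delay for a given placement? Can re-sequencing make a stable network unstable? Why does TFA not see the effect?

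We answer the first question, for queues that serve in arbitrary order, with a formula that covers every topology and placement. Weights are attached to the nodes visited by a flow. They combine by a maximum between consecutive buffers, and by a sum across buffers. The formula is always an upper bound (Theorem 1). It is exact in trees, and in other topologies for suitably chosen propagation delays, which in the most general case must be allowed to drift (Theorem 2). Every intermediate buffer upstream of a flow's last node strictly increases it, if it is finite (Corollary 1).

For the second question, recall that a ring without re-sequencing is stable at every utilization below one, whatever the scheduling [9], [12]. Theorem 3 gives a necessary and sufficient condition for stability under arbitrary order, for any placement and any fixed propagation delays. In a symmetric ring, **a buffer $q$ hops after the source costs exactly as much capacity as a second copy of the flow over these $q$ hops.** Theorem 4 obtains the same threshold, for per-hop re-sequencing, with constant-rate links, periodic sources and one initial burst.

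For the third question, we use the nodes of [1], in which a reordering fabric feeds a FIFO queue. If a buffer follows every queue and peak rates are not limited, the TFA bound is the supremum of the true worst case over constant propagation delays, in every topology (Theorem 5). Re-sequencing appears free under TFA because TFA has already paid for it.

Section II reviews earlier work and Section III gives the model. Sections IV to VI treat the three questions, and Section VII compares placements. All theorems are proved in the appendices.

## II. Related Work

Re-sequencing was first studied in stochastic models [5], where hop-by-hop and end-to-end re-sequencing were also compared [6]. The worst-case theory of [1] was extended to packet replication and elimination in [4], which again finds lossless re-sequencing to be free.

For non-FIFO nodes without re-sequencing, Rizzo and Le Boudec [7] showed that guaranteed-rate nodes do not enjoy "pay bursts only once". Schmitt et al. [8] recovered this property under a stricter notion of service.

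Exact worst cases under arbitrary multiplexing, for flows that stay in order, come from linear programs whose variables are the starts of backlogged periods [10]. Bouillard and Nowak [11] and Bouillard [12] solve tandems and trees by a backward recursion on coefficients. This is the closest work. We borrow from it the use of consecutive backlogged periods that each end with a flush, and our recursion has the same form as theirs when there are no buffers. Unfolding a feed-forward network into a tree is used for upper bounds in [13]. What we add is the exact treatment of re-sequencing and the matching traces.

TFA and its fixed-point version go back to Cruz [14]; see also [15]. It is known to be pessimistic in order-preserving networks [13]. Andrews [16] showed that specially built FIFO networks can be unstable at arbitrarily low load. Our unstable networks are rings, which are stable when the buffers are removed.

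## III. Background Information

### A. Network Assumptions

There are $N$ nodes. Node $j$ is a fabric followed by a queue. The fabric delays each packet by any amount in $[0,V_j]$.

The queue offers the strict service curve $R_j[t-T_j]^+$, with $T_j>0$. Precisely, call the queue *busy* at $t$ if some packet entered it before $t$ and did not leave before $t$. If it is busy throughout $(s,t]$, at least $R_j(t-s-T_j)$ bytes leave in $[s,t)$. It may serve faster, even instantaneously. A queue has *arbitrary order* if it may serve its packets in any order, including packets of the same flow. We write $\tau_j=V_j+T_j$.

Flow $g$ follows a fixed path without repeated nodes, and $g\ni j$ means that it crosses $j$. It emits at most $b_g+r_gt$ bytes in any closed interval of length $t$, where $b_g,r_g>0$. Node $j$ is crossed by $n_j\ge1$ flows, and $\sum_{g\ni j}r_g<R_j$. There are no losses and no regulators. A trace has finitely many packets, and simultaneous events come with an order.

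There is a link $(i,j)$ if $i$ and $j$ are consecutive on some path. Propagation delays are constant, except that Theorem 1 and item 3 of Theorem 2 allow them to be continuous non-decreasing functions of the sending time. Such links preserve order and never shorten the gap between packets.

### B. Delay and Stability

Consider an instant $t$ at some point on the path of a flow. Its *source time* is the emission time of an imaginary packet that is delayed only on links and passes this point at $t$. Conversion to source time is increasing and never lengthens an interval.

The *delay* of a packet is the source time at which it leaves its last queue, minus its emission time. With constant propagation delays, this is the end-to-end delay less propagation. The worst-case delay $W_f$ of flow $f$ is the supremum over all traces and packets. The network is *stable* if every $W_f$ is finite.

### C. Re-sequencing Buffers

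If packet $n$ of a flow reaches a buffer at time $E_n$, it leaves at time $\max_{k\le n}E_k$. This is the lossless behaviour of the buffer of [1, Theorem 1] when its size and timeout are large enough. The *reordering late time offset* (RTO) of an element is the largest time by which a packet is overtaken there by a later packet of its flow.

A *placement* specifies, for each flow, the nodes of its path that are directly followed by a buffer for it. A buffer behind the last node does not change the largest delay in any trace [1, Theorem 4]. The other buffers are *intermediate*.

### D. Notation List

Fix a flow of interest $f$, with last node $o$.

- A *walk* $w=(j_k,\dots,j_0=o)$ follows links and may repeat nodes. Its length is $|w|=k$ and its *head* is $h(w)=j_k$.
- The *parent* $w^+$ of a walk of positive length is obtained by deleting the head. Walks thus form a tree with root $(o)$.
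- $R_w$ and $\tau_w$ are the parameters of node $h(w)$.
- $c_w=1$ if $w$ is a final part of the path of $f$, and $c_w=0$ otherwise.
- For $g\ni h(w)$, the *chain of $g$ from $w$* is $w,w^+,w^{++},\dots$, continued as long as the heads follow the path of $g$.
- The *segments* of a chain are obtained by cutting it behind each node that is followed by a buffer for $g$.

## IV. Worst-case Delay with Intermediate Re-sequencing

### A. The Delay Formula

Define a weight $\theta_w$ for each walk by

$$R_w\theta_w=c_w+\sum_{g\ni h(w)}r_g\,\xi_g(w),\qquad \xi_g(w)=\sum_{\Sigma}\ \max_{w'\in\Sigma}\theta_{w'},\tag{1}$$

where $\Sigma$ ranges over the segments of the chain of $g$ from $w$. Once the weights of the ancestors of $w$ are known, (1) is a piecewise linear equation in $\theta_w$ with a unique solution (Lemma 1). Let

$$D_f=\sum_w\Big(R_w\tau_w\theta_w+\sum_{g\text{ starts at }h(w)}b_g\,\xi_g(w)\Big)\in(0,\infty].\tag{2}$$

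The sum has finitely many terms in a feed-forward network, and at most one term per node in a tree.

**Theorem 1.** *For any topology, placement, service order and propagation delays:*

1. *$W_f\le D_f$.*
2. *Consider a trace in which, for each flow $g$, the maximum contents of its intermediate buffers add up to at most $B_g$. In this trace, the delay of $f$ is also bounded by (2) computed with no intermediate buffers and with bursts $b_g+B_g$.*

The proof, in Appendix B, attaches a backlogged period to each walk. Along a chain, a packet can be served in at most one of these periods per segment. This gives linear constraints, for which $\theta$ is a dual solution.

*Remark.* Without losses, the content of a buffer is at most the reordering byte offset (RBO) at its input, that is, the largest number of bytes that overtake one packet [1, Theorem 3]. Item 2 thus limits the price of re-sequencing whenever the RBO is known in advance.

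### B. Tightness

**Theorem 2.** *Let the queues have arbitrary order. Fix $\delta\in(0,1)$ and a packet size $L$ such that $L\le\delta b_g$ and $(n_j+1)L\le\delta R_jT_j$ for all $g,j$. For every placement and every $d<(1-\delta)D_f$, there is a trace with packets of size $L$ in which a packet of $f$ has delay at least $d$:*

1. *for any given constant propagation delays, if each node is the head of at most one walk (lines and trees);*
2. *for suitable constant propagation delays, if no node lies on two different directed cycles (in particular, feed-forward networks and rings);*
3. *for suitable non-decreasing propagation delays of arbitrarily small slope, in any topology.*

The proof is given in Appendix B. Linear programming duality provides the lengths of the backlogged periods. These are then realized by letting one packet of each flow leave at the end of every period, so that the buffers collect the data served earlier.

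Letting $\delta\to0$ gives $W_f=D_f$ in case 1. In cases 2 and 3, $D_f$ is the supremum of $W_f$ over the stated propagation delays.

**Corollary 1.** *Suppose that $D_f<\infty$. Add a new intermediate buffer, for any flow, on a link that belongs to some walk. Then $D_f$ strictly increases.*

*Example.* A single flow $(r,b)$ crosses a line of $H$ identical nodes, and $u=r/R$. Buffers cut the line into $k$ segments of equal length. By (1), the weight is constant on each segment. If $S_i$ is the sum of these constants over the last $i$ segments, then $1+rS_i=(1+rS_{i-1})/(1-u)$. Under arbitrary order, therefore,

$$W_f=\Big(\frac bR+\frac Hk\tau\Big)\frac{(1-u)^{-k}-1}{u}.\tag{3}$$

This is linear in $H$ when $k=1$ and exponential when $k=H$, although there is no cross traffic.

## V. Stability of Rings

### A. The Stability Region

A *ring* is a network whose links form one directed cycle through all nodes, and in which no flow crosses every node. For $v\in[0,\infty)^N$ and $g\ni j$, take the part of the path of $g$ that starts at $j$ and cut it at the buffers of $g$. Let $\Psi_g(j,v)$ be the sum, over the pieces, of the largest $v_i$ in the piece.

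**Theorem 3.** *Consider a ring with arbitrary-order queues, any placement and any given constant propagation delays. It is stable if and only if some $v\ge0$ satisfies*

$$\sum_{g\ni j}r_g\,\Psi_g(j,v)<R_jv_j\quad\text{for every node }j.\tag{4}$$

*If there is no such $v$, delays are unbounded even with one sufficiently small packet size $L$ and sources that space their packets by at least $L/r_g$.*

The proof, in Appendix B, shows that (4) is equivalent to the convergence of (2) for all flows. Condition (4) can be tested by a linear program of polynomial size. Without intermediate buffers it holds with $v\equiv1$, which recovers the stability of the ring [9], [12].

**Corollary 2.** *In Theorem 3, let all nodes have rate $R$. Let each be the source of one flow of rate $r$ and $H$ hops, with intermediate buffers behind hops $q_1<\dots<q_{k-1}$. The ring is stable if and only if*

$$r\,(H+q_1+\dots+q_{k-1})<R.$$

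*For equally spaced buffers, $q_i=iH/k$, this reads $u<2/(k+1)$, where $u=rH/R$.*

Indeed, the solutions of (4) form a convex set that is invariant under rotation. If it is not empty, it contains a constant vector. Moreover $\sum_{g\ni j}\Psi_g(j,\mathbf 1)=H+\sum_iq_i$.

*Remark.* When (4) fails, no finite buffer sizes prevent overflow. Otherwise, item 2 of Theorem 1 would bound the delay.

### B. Constant-rate Links

The traces above use the freedom of a queue to serve instantaneously. Instability does not depend on this freedom.

Take integers with $H<P<H(H+1)/2$, and a ring whose size $N$ is a multiple of $P$. Time is slotted, packets have unit size, and there is no fabric or propagation delay. Each node has a high-priority and a low-priority FIFO queue. In each slot it sends one packet if it has any, high priority first. Flow $i$ crosses nodes $i,\dots,i+H-1$ and is re-sequenced behind each of them. It emits one packet at every time $t\ge-H$ with $t\equiv2i\pmod P$. Packets have high priority unless their source *marks* them. Finally, a single burst of $B$ high-priority one-hop packets reaches node $0$ at time $0$.

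**Theorem 4.** *If $B$ is large enough, there is a marking of $O(\log t)$ packets up to time $t$ for which delays in this ring grow without bound as $t\to\infty$. Without the intermediate buffers, delays are bounded for every marking.*

The proof, in Appendix B, follows one busy period as it travels around the ring and grows geometrically.

*Remark.* The utilization $H/P$ can be made arbitrarily small. The upper limit on $P$ is that of Corollary 2. If $P>H(H+1)/2$, the ring is stable by Theorem 3.

## VI. FIFO Queues and Total Flow Analysis

Now let the queues be FIFO, so that only the fabrics reorder. TFA bounds the delay at node $j$ by the least solution of $d=a+Md$, where

$$a_j=\tau_j+\sum_{g\ni j}\frac{b_g+r_gV_j}{R_j},\qquad (Md)_j=\sum_{g\ni j}\frac{r_g}{R_j}\sum_{i\text{ before }j\text{ on }g}d_i .$$

This solution is $d^*=\sum_{k\ge0}M^ka$, possibly with infinite entries. Let $D_f^{\rm TFA}$ be the sum of $d_j^*$ over the path of $f$.

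**Theorem 5.** *Let all queues be FIFO, let all $V_j>0$, and let every flow be re-sequenced behind every queue. Propagation delays are constant.*

1. *In any topology, the supremum of $W_f$ over the propagation delays is $D_f^{\rm TFA}$, finite or not.*
2. *If each node is the head of at most one walk, $W_f=D_f^{\rm TFA}$ for any propagation delays.*
3. *A ring, with any propagation delays, is stable if and only if $d^*$ is finite.*

*For every $\lambda>0$, these statements remain true if the RTO of each fabric is limited to $\lambda$.*

The proof is given in Appendix B. It uses the RTO amplification identified in [1]. The fabric moves the first packet of each flow just behind a burst. The queue then serves the whole burst before these packets, and meanwhile the buffers release nothing. Every flow thus leaves the node with the burst that TFA predicts, and all do so at the same instant.

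*Remark.* The theorem concerns TFA without line shaping. If limits on peak rates keep the buffer contents bounded, item 2 of Theorem 1 applies and may give a much smaller bound.

*Remark.* Suppose instead that each buffer is placed between the fabric and its FIFO queue. Then fabric and buffer together delay every packet by at most $V_j$ [1, Theorem 4]. They form an admissible fabric, and Theorem 1 applies with no intermediate buffers.

## VII. Application to the Placement of Buffers

We compare placements in two networks. The first is the line of (3), with $H=8$, $u=1/2$, $R=1$ Gb/s, $T=12\,\mu$s, $V=1.5\,\mu$s and $b=6400$ bytes. For FIFO queues on this line,

$$D_f^{\rm TFA}=\big(T+(1+u)V+b/R\big)\frac{(1+u)^H-1}{u}.$$

The second is the symmetric ring of Corollary 2 with $H=8$. There every row of $M$ sums to $u(H-1)/2$.

| Queues | Re-sequencing | Worst-case delay on the line | Ring stable for |
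|---|---|---|---|
| Arbitrary order | destination only | 318 µs | $u<1$ |
| Arbitrary order | every 4 hops | 631 µs | $u<2/3$ |
| Arbitrary order | every 2 hops | 2346 µs | $u<2/5$ |
| Arbitrary order | every hop | 32997 µs | $u<2/9$ |
| FIFO | destination only, or before every queue | at most 319 µs | $u<1$ |
| FIFO | behind every queue | 3224 µs | $u<2/7$ |

All thresholds are exact. So are the delays, up to rounding, except the one marked as a bound. With FIFO queues, moving the buffer from one side of the queue to the other multiplies the worst case by at least ten.

## VIII. Conclusion

Lossless re-sequencing is free at the destination, but inside the network it lets the same data congest every segment of a path. In the strict service curve model we have computed this price for arbitrary-order queues, found the stability region of rings, and shown that per-hop re-sequencing behind FIFO queues makes TFA exact. Outside trees, the exact delay values refer to worst-case propagation delays. Exact values for prescribed propagation delays, for limited peak rates and for lossy operation remain open.

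## Appendix A. Auxiliary Results

### A. The Weights

**Lemma 1.** *Equation (1) has a unique solution, and it is positive. Suppose that $\theta'\ge0$ satisfies (1) with "$\ge$" in place of the first equality, for all walks of length at most $K$. Then $\theta'\ge\theta$ on these walks.*

*Proof.* We use induction on $|w|$. Given the weights of the ancestors, the right-hand side of (1) is continuous in $\theta_w$, with slope at most $\sum_{g\ni h(w)}r_g<R_w$. It is positive at $\theta_w=0$. Indeed, either $w$ is the root and $c_w=1$, or some flow uses the first link of $w$ and has $\xi_g(w)\ge\theta_{w^+}>0$. Hence there is a unique solution, which is positive. The right-hand side is also non-decreasing in the weights of the ancestors, which gives the comparison. ∎

### B. A Linear Program over Walks

A *run* of $g$ is a chain $(w_1,\dots,w_m)$ of $g$ such that $h(w_1)$ is the first node of $g$. Every walk $w$ with $g\ni h(w)$ lies in exactly one run of $g$, found by extending $w$ backwards along the path of $g$.

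We use variables $\Delta_w\ge0$, and $x_{g,w}\ge0$ for $g\ni h(w)$. Within a run, the index $k$ stands for $w_k$. Let $X_k$ be the sum of $x_i$ over the indices $i\le k$ that lie in the same segment as $k$. The constraints are

$$R_w(\Delta_w-\tau_w)\le\sum_{g\ni h(w)}x_{g,w}\quad\text{for every walk},\tag{5}$$

$$X_k\le b_g+r_g\sum_{i\le k}\Delta_i\quad\text{for every run and every }k.\tag{6}$$

The *value* of a solution is $\sum_wc_w\Delta_w$.

**Lemma 2.** *Every solution with bounded $\Delta$ has value at most $D_f$. For every $d<D_f$, some finitely supported solution has value at least $d$. Both statements also hold if all bursts are set to zero in (2) and (6).*

*Proof.* For the first statement, assume that $D_f<\infty$, so that $\sum_w\theta_w<\infty$. In a run, let $\xi_k=\xi_g(w_k)$, $\xi_{m+1}=0$ and $\eta_k=\xi_k-\xi_{k+1}\ge0$. The sum of $\eta_k$ from index $i$ to the end of its segment is the largest weight in this range, so it is at least $\theta_i$. By (6),

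$$\sum_i\theta_ix_i\le\sum_k\eta_kX_k\le b_g\xi_1+r_g\sum_i\xi_i\Delta_i.$$

Multiply (5) by $\theta_w$, sum over $w$, and apply this inequality to every run. With (1), we obtain

$$\sum_wR_w\theta_w\Delta_w\le D_f+\sum_w(R_w\theta_w-c_w)\Delta_w.$$

The left-hand side is finite, and cancelling it proves the statement.

For the second statement, set all variables to zero on walks longer than $K$. The constraints indexed by these walks hold trivially, and a finite feasible linear program remains. If it is unbounded, we are done. Otherwise let $\theta'_w\ge0$ and $\eta'_k\ge0$ be optimal dual variables for (5) and (6).

The dual constraint of $x_i$ says that the sum of $\eta'_k$ from $i$ to the end of its segment is at least $\theta'_i$. Apply it at the index that maximizes $\theta'$ in each segment of the chain from $w_i$. This shows that $\Xi_g(w_i):=\sum_{k\ge i}\eta'_k$ is at least $\xi_g(w_i)$ computed from $\theta'$. The dual constraint of $\Delta_w$ is

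$$R_w\theta'_w\ge c_w+\sum_{g\ni h(w)}r_g\,\Xi_g(w).$$

By Lemma 1, $\theta'\ge\theta$, and thus $\Xi_g\ge\xi_g$. The dual objective is $\sum_wR_w\tau_w\theta'_w+\sum_{\rm runs}b_g\sum_k\eta'_k$. It is therefore at least the partial sum of (2) over $|w|\le K$. Strong duality and $K\to\infty$ finish the proof. Positivity of the bursts was not used. ∎

### C. From Solutions to Traces

**Lemma 3.** *Let $L\le RT$. Suppose that a packet of size $L$ leaves a queue at each* service instant *$s+T+(i-1)L/R$, $i\ge1$, that precedes $e$. Then the strict service constraint holds on every subinterval of $(s,e]$.*

*Proof.* Let $s\le s'<t'\le e$. If $s'\le s+T$, the interval $[s',t')$ contains at least $R(t'-s-T)/L$ service instants. Otherwise it contains at least $R(t'-s')/L-1$. Both numbers are at least $R(t'-s'-T)/L$. ∎

Now let $L>0$, $\tau'_j\ge0$ and $b'_g\ge0$ satisfy

$$L\le R_jT_j,\qquad R_j(\tau_j-\tau'_j)\ge(n_j+1)L,\qquad b'_g+L\le b_g.\tag{7}$$

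Take a solution of (5)–(6) with parameters $\tau',b'$, supported on walks of length at most $K$. Let $S=\sum_w\Delta_w$, and let $\sigma_w$ be the sum of $\Delta$ over the proper ancestors of $w$.

For $|w|\le K+N$, let $\Pi_w$ be numbers, zero at the root, such that the first link of $w$ has delay $\Pi_w-\Pi_{w^+}$ throughout $[-\Pi_w-S,-\Pi_w]$. For constant delays, $\Pi_w$ is simply the propagation delay along $w$.

The *episode* of $w$ is $[s_w,e_w]$, where $e_w=-\Pi_w-\sigma_w$ and $s_w=e_w-\Delta_w$. A run is *active* if it contains a walk of length at most $K$. Its *window* is $[s_{w_1},s_{w_1}+\sum_k\Delta_k]$. The episode of $w$, and the window of any run that starts with $w$, lie in $[-\Pi_w-S,-\Pi_w]$.

**Lemma 4.** *Assume that (i) episodes of positive length of different walks with the same head are disjoint, and (ii) the windows of different active runs of each flow $g$ are at least $(b'_g+L)/r_g$ apart. With arbitrary-order queues, there is a trace with packets of size $L$ in which a packet of $f$ has delay $\sum_wc_w\Delta_w$.*

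*Proof.* We describe each active run in source time. Its episodes then become consecutive intervals $[s_k,e_k]$, with $s_{k+1}=e_k$.

*Sources.* The run emits packet $n=0,1,\dots$ at time $A_n=s_1+[nL-b'_g]^+/r_g$, as long as $A_n\le e_m$. It thus emits at most $b'_g+L+r_gt$ bytes in any closed interval of length $t$. By (ii), the same holds for all the runs of $g$ together. So the source conforms.

*Packets.* Assign packet $n$ to index $k$ if $X_k-x_k<nL\le X_k$. A packet is assigned at most once per segment, and packet $0$ is never assigned. By (6), a packet assigned to $k$ has $A_n\le e_k$. Within each segment, packet $n$ moves as follows.

- At each index $k$ before its assigned one, or at every index if it is unassigned, it enters at $\max(A_n,s_k)$ and leaves at $\max(A_n,e_k)$.
- At its assigned index $k$, it enters at $\max(A_n,s_k)$ and leaves no later than $e_k$, as specified below.
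- It crosses the rest of the segment without delay.

Nodes beyond the end of the run do not delay its packets.

Suppose that a segment ends at $k<m$. Packet $0$ reaches the buffer at $e_k$, and packet $n$ reaches it between $A_n$ and $\max(A_n,e_k)$. Packets of earlier runs have already passed, since they stay within their own window. The buffer therefore releases packet $n$ at $\max(A_n,e_k)=\max(A_n,s_{k+1})$, as the next segment requires.

*Nodes.* Consider an episode $[s,e]$ of length $\Delta>0$ at node $j$, and let $0\le y\le\Delta$. For a flow $g\ni j$, let $k$ be the index of this episode in its run. By (6),

$$X_k-x_k\le b'_g+r_g(s_k-s_1),\qquad X_k\le b'_g+r_g(e_k-s_1).$$

By linear interpolation, all packets assigned to $k$ with $nL\le X_k-x_k+x_ky/\Delta$ have entered by $s_k+y$. They amount to at least $x_ky/\Delta-L$ bytes. Sum over the flows and use (5) and (7). The assigned packets that have entered by $s+y$ amount to at least

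$$\frac y\Delta R_j(\Delta-\tau'_j)-n_jL\ \ge\ R_j(y-\tau'_j)-n_jL\ \ge\ R_j(y-\tau_j)+L.$$

So at least $i$ of them have entered by time $s+\tau_j+(i-1)L/R_j$, whenever this time precedes $e$.

Let the fabric hold the packets delayed by this episode until $\min(s+V_j,e)$, and pass on later ones at once. Let the queue release one assigned packet at each of the times just listed, and everything else at $e$. The queue is then busy only within $(s+V_j,e]$, where Lemma 3 applies. Packets that are not delayed never make a queue busy, and by (i) the busy periods of different episodes do not merge. The trace is therefore admissible.

Finally, packet $0$ of the run of $f$ that starts with the whole path of $f$ has delay $\sum_wc_w\Delta_w$. ∎

## Appendix B. Proofs

### A. Proof of Theorem 1

Fix a trace, a node $j$ and a time $e$. Let $s^\circ\le e$ be the last time at which the queue is not busy, and let $s=s^\circ-V_j$. Then:

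- (a) A packet that enters the node before $s$ leaves the queue before $e$. Indeed, it enters the queue before $s^\circ$, and so leaves before $s^\circ$.
- (b) The packets that enter the node at or after $s$ and leave the queue before $e$ amount to at least $R_j(e-s-\tau_j)$ bytes. Indeed, they include all those that leave in $[s^\circ,e)$.

Fix a packet of $f$. At the root, let $e_w$ be the time at which it leaves queue $o$. For any walk, obtain $s_w$ from $e_w$ as above, at node $h(w)$. Away from the root, let $e_w$ be the sending time on the first link of $w$ that corresponds to arrival at $s_{w^+}$. Put $\Delta_w=e_w-s_w$. These numbers are bounded because the trace is finite.

Say that the packets in (b) are *counted* at $w$, and let $x_{g,w}$ be the number of counted bytes of flow $g$. Then (5) holds.

To prove (6), take a run of $g$ and pass to source time, so that $s_{k+1}=e_k$ and $e_k-s_k\le\Delta_k$. Call a packet *old* if it is emitted before $s_1$. We claim that every old packet enters the $k$th node before $s_k$. This is clear for $k=1$. If it holds for $k$, then by (a) all old packets leave that queue before $e_k$. All predecessors of an old packet are old, so a buffer also releases it before $e_k=s_{k+1}$. The claim follows, and old packets are never counted.

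A packet counted at an index $i\le k$ is thus emitted in $[s_1,e_k)$, an interval of length at most $\sum_{i\le k}\Delta_i$. Furthermore, a packet counted at $i$ leaves that queue before $e_i=s_{i+1}$. By (a), it enters each later node $l$ of the same segment before $s_l$, so it is not counted again in this segment. The arrival curve now gives (6).

The chosen packet is not old in the run that starts with the path of $f$, because it does not leave $o$ before the root time. Its delay is therefore at most $\sum_wc_w\Delta_w$, and Lemma 2 gives item 1.

For item 2, suppose that a packet is counted at $i$ and next at $l>i$. Let $k+1\le l$ be the first index after $i$ at which it enters no earlier than $s_{k+1}$. It left the $k$th queue before $e_k$, so at time $e_k$ it is in a buffer behind that queue. Different repetitions of the same packet correspond to different buffers. Hence repeated counts total at most $B_g$ bytes in a run. It follows that (6) holds with no cuts and with burst $b_g+B_g$, and Lemma 2 applies again. ∎

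### B. Proof of Theorem 2

By Lemma 2, take a solution of value at least $d/(1-\delta)$, supported on walks of length at most some $K$. Multiply it by $1-\delta$. The result solves (5)–(6) with $\tau'=(1-\delta)\tau$ and $b'=(1-\delta)b$, and (7) holds. It remains to ensure conditions (i) and (ii) of Lemma 4.

In case 1, each node has at most one episode and each flow at most one run, so there is nothing to check.

For the other cases, let $K'=K+N$ and $G=S+\max_gb_g/r_g$. It suffices that the numbers $\Pi_w$, for $|w|\le K'$, differ pairwise by at least $G$. Number the links $1,\dots,\nu-1$.

In case 2, give link $\ell$ the delay $G(K'+1)^\ell$. Two walks that use some link a different number of times then have values of $\Pi$ at least $G$ apart. Moreover, the link counts determine the walk. Indeed, every strongly connected component is a single node or a single cycle, and a walk enters it at most once. Reading backwards from $o$, the next link must be the cycle link into the current node if a copy of it remains. Otherwise it is the only remaining link that enters the component.

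In case 3, let $Q$ be large. Let $\ell_i$ be the $i$th link of $w$ counted from $o$, and put

$$\Pi_w=\sum_{i=1}^{|w|}\big(Q+G\,\ell_i\,\nu^{K'-i}\big).$$

Walks of equal length are separated by uniqueness of expansions in base $\nu$. Walks of different lengths are separated because $Q$ is large. The intervals $J_i=[-iQ-G\nu^{K'}-S,\,-iQ]$ are disjoint, and $[-\Pi_w-S,-\Pi_w]\subset J_{|w|}$.

Give link $\ell$ the delay $Q+G\ell\nu^{K'-i}$ on $J_i$, for $1\le i\le K'$. Interpolate linearly between these intervals, and keep the delay constant before and after them. This function is non-decreasing in time, and its largest slope tends to $0$ as $Q\to\infty$. ∎

### C. Proof of Corollary 1

An additional cut replaces the maximum of two non-negative numbers by their sum. The new weights $\theta'$ therefore satisfy the old equation (1) with "$\ge$", and $\theta'\ge\theta$ by Lemma 1. So no term of (2) decreases.

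Now take a walk $w$ whose first link carries the new buffer, which belongs to flow $g$. All weights are positive, so $\xi_g(w)$ strictly increases. By (1), $\theta'_w>\theta_w$. ∎

### D. Proof of Theorem 3

A ring has exactly one walk of each length.

*Sufficiency.* Let $v$ satisfy (4). Choose $\gamma\in(0,1)$ such that $\gamma^{-N}\sum_{g\ni j}r_g\Psi_g(j,v)<R_jv_j$ for all $j$. Put $\theta'_w=C\gamma^{|w|}v_{h(w)}$. Computed from $\theta'$, the quantity $\xi_g(w)$ is at most $C\gamma^{|w|-N}\Psi_g(h(w),v)$. Only finitely many $c_w$ are non-zero, so $\theta'$ satisfies (1) with "$\ge$" when $C$ is large. By Lemma 1, $\theta_w$ decays geometrically. Hence $D_f<\infty$, and Theorem 1 applies.

*Necessity.* Suppose first that $\sum_w\theta_w<\infty$ for every choice of $f$. Put $\Theta^f_j=\sum_{w:h(w)=j}\theta_w$, and sum (1) over the walks with head $j$. Every walk with head $j+i$ is the $i$th ancestor of exactly one walk with head $j$, and a sum of maxima is at least the maximum of the sums. Thus

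$$R_j\Theta^f_j\ge\mathbf 1_{\{f\ni j\}}+\sum_{g\ni j}r_g\Psi_g(j,\Theta^f).$$

Since $\Psi_g(j,\cdot)$ is sub-additive and $n_j\ge1$, the vector $v=\sum_f\Theta^f$ satisfies (4).

If (4) has no solution, then $\sum_w\theta_w=\infty$ for some $f$. Take $\tau'=\tau/2$ and $b'=0$. Fix $L$ so small that (7) holds and $L\le r_g\tau'_j$ for all $g,j$. By Lemma 2, there are solutions for $\tau',b'$ of arbitrarily large value, each supported on walks of length at most some $K$. On these walks, raise $\Delta_w$ to $\tau'_w$ if it is smaller. This preserves (5) and (6).

We check the conditions of Lemma 4. Two episodes of positive length at the same node are separated by the episodes of the other nodes, which gives (i). Two consecutive active runs of $g$ start with walks of lengths $l+N$ and $l$. As $g$ misses a node, the walk of length $l+1$ belongs to neither run, and $l+1\le K$. The gap between the two windows is at least the length of its episode, hence at least $L/r_g$. This gives (ii).

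Lemma 4 now yields unbounded delays. Since $b'=0$, packets are spaced by at least $L/r_g$. ∎

### E. Proof of Theorem 4

Each node offers a strict service curve with $R=T=1$, and the initial burst is a flow of arbitrarily small rate. The second statement thus follows from Theorem 3 with $v\equiv1$.

For the first, call a packet *on time* if it has never waited. An on-time packet of flow $i$ reaches node $j$ at a time congruent to $i+j$ modulo $P$. So at most one on-time packet of the periodic flows reaches a node in each slot. Since $H<P$, in any $P$ consecutive slots there is one in which none does.

*Marking.* We define phases $h=0,1,\dots$, reading node and flow indices modulo $N$. Let $s_0=0$. Each flow $i=-H+1,\dots,0$ marks its first packet that reaches node $0$ at a time $\ge0$. For $h\ge1$, let $s_h$ be the first time at which a marked packet of phase $h-1$ reaches node $h$. Flow $h$ marks its first packet emitted at or after $s_h$.

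Let $t_h$ be the first slot $\ge s_h$ in which node $h$ has no high-priority packet. Put $t_h=0$ for $h<0$, and $d_h=t_h-t_{h-1}$. Let $C=HP+2P+H$, and fix $d_{\min}\ge2HC$ such that $(d_{\min}-C)/P>HP+P$.

*Invariant.* We prove the following by induction on $h$, as long as $d_0,\dots,d_{h-1}\ge d_{\min}$.

> At time $t_h$, the latest marked packets of flows $i=h-H+1,\dots,h$ are in the low-priority queue of node $h$. That of flow $i$ was emitted by time $t_{i-1}+HP+P$. Every other packet in the network is on time, or waits for one of these packets in a buffer behind node $h$.

The invariant implies that, at time $t_h$, the buffer of flow $i$ behind node $h$ contains all packets that follow the marked one and were emitted by $t_h-H$. Their number is at least

$$(t_h-t_{i-1}-C)/P.\tag{8}$$

For $h=0$, we have $t_0\ge B>P$, so all $H$ marked packets have arrived by $t_0$. Every other periodic packet delayed at node $0$ follows a marked one and is kept in a buffer. The other nodes see only on-time packets and delay none. The invariant holds.

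Assume it for $h$, with $d_h\ge d_{\min}$. Node $h$ now forwards its on-time packets at once and sends the marked ones in the free slots, by time $t_h+HP$. Each marked packet releases the content of its buffer, after which that buffer delays nothing. Hence $t_h<s_{h+1}\le t_h+HP$.

By (8), the first marked packet reaches node $h+1$ with more than $HP+P$ high-priority packets. So $t_{h+1}>t_h+HP+P$. By then, the marked packets of flows $h-H+2,\dots,h+1$ are all in the low-priority queue of node $h+1$.

For $i\le h$, the packets that precede the marked packet of flow $i$ have left the network by $t_h$. Those of flow $h+1$ have passed node $h+1$ on time by $s_{h+1}$. Thus every packet that node $h+1$ sends in $[s_{h+1},t_{h+1})$ follows a marked packet and stays in a buffer. All other nodes continue to receive only on-time packets. This proves the invariant for $h+1$.

*Growth.* Node $h+1$ sends at most $d_{h+1}$ packets in $[s_{h+1},t_{h+1})$. They include those counted by (8), at phase $h+1$, for each of its $H$ flows. Summing gives

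$$(P-H)\,d_{h+1}\ge\sum_{l=1}^{H-1}(H-l)\,d_{h+1-l}-HC.\tag{9}$$

Since $d_0\ge B$, inequality (9) gives $d_0,\dots,d_{H-2}\ge d_{\min}$ when $B$ is large. The coefficients in the sum add up to $H(H-1)/2\ge P-H+1$. So if the last $H-1$ values are at least $y\ge d_{\min}$, then $d_{h+1}\ge(1+\frac1{2P})y$.

The induction therefore continues forever, and $d_h$ grows at least geometrically. A marked packet waits at least $d_h-HP-P$ slots in phase $h$. Each phase after the first marks one packet, so $O(\log t)$ packets are marked by time $t$. ∎

### F. Proof of Theorem 5

*Upper bound.* In a given trace, let $d_j$ be the largest delay through the fabric and queue of node $j$. Every flow enters the node in order, so the buffers do not increase this largest delay. At queue $j$, flow $g$ thus has rate $r_g$ and burst at most $b_g+r_g(V_j+\sum_{i\text{ before }j}d_i)$.

A FIFO rate-latency queue with total input rate below $R$ has delay at most $T$ plus the total burst divided by $R$ [15]. This gives $d\le a+Md$, and hence $d\le\sum_{k<n}M^ka+M^nd$. The vector $d$ is bounded by a multiple of $a$, and $(M^na)_j\to0$ whenever $d_j^*<\infty$. Therefore $d\le d^*$.

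We prove the lower bound in four steps. Let $0<\varepsilon<\min(\lambda,\min_jV_j)$, and let $L\le b_g$ and $L\le R_jT_j$ for all $g,j$.

*Step 1: a node can act as a gate.* Give each node finitely many disjoint episodes $[s,e)$. We want a packet that enters during an episode to leave the node's buffer at $e$, and every other packet to pass without delay. If $e-s\le V_j$, the fabric does this alone. Otherwise, we claim that it is enough that the number $Y$ of bytes entering in $[s,s+V_j-\varepsilon]$ satisfies

$$Y\ge R_j(e-s-\tau_j+\varepsilon)+(n_j+1)L.\tag{10}$$

Among these packets, the fabric releases the first one of each flow at $s+V_j$, and the others at $s+V_j-\varepsilon$. Later packets follow in order, no earlier than $s+V_j$. The RTO of the fabric is at most $\varepsilon$.

The queue serves in FIFO order at the service instants of Lemma 3, started at $s+V_j-\varepsilon$, and releases everything else at $e$. By (10), the packets released early by the fabric fill all these instants. The first packet of each flow thus leaves the queue at $e$, and its buffer holds the others until then. This proves the claim. Busy periods of different episodes do not merge, because $\varepsilon<V_j$.

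*Step 2: the episodes.* Fix $\kappa\in(0,1)$ and an integer $n\ge0$. Let $d=(1-\kappa)\sum_{k\le n}M^ka$, so that $0<d\le(1-\kappa)a+Md$. Let $S=\sum_jd_j$, let $Z$ be large, and define

$$\varphi(y)=\int_0^y[1-t/Z]^+\,dt.$$

Let $\sigma_w$ be the sum of $d_{h(w')}$ over the proper ancestors $w'$ of $w$. Let $\Pi_w$ be the propagation delay along $w$. Give node $h(w)$ the episode

$$[s_w,e_w)=\big[-\Pi_w-\varphi(\sigma_w+d_{h(w)}),\ -\Pi_w-\varphi(\sigma_w)\big).$$

It is empty if $\sigma_w\ge Z$. So only walks of length at most $K=\lceil Z/\min_jd_j\rceil+N$ are needed. Along a run, the episodes are consecutive in source time. Walks with the same link counts have the same head and the same episode, and we identify these episodes.

*Step 3: propagation delays and sources.* For item 1, give link $\ell$ the delay $G(K+1)^\ell$, where $G>Z+S+\max_gb_g/r_g$. Different link counts then give values of $\Pi_w$ at least $G$ apart. For item 2, keep the given delays, as each node has at most one episode.

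In both cases, take each distinct time $s_w$ such that $|w|\le K$ and $h(w)$ is the first node of $g$. Flow $g$ emits packet $i\ge0$ at $s_w+[(i+1)L-b_g]^+/r_g$, up to time $s_w+S$. These emission intervals are at least $b_g/r_g$ apart, so the source conforms.

Consider an episode of length greater than $V_j$ at node $j$, belonging to a walk $w$. For $g\ni j$, let $U_g$ be the total length of the episodes that precede $w$ in its run. Consider the packets emitted in the first $U_g+V_j-\varepsilon$ time units of this run. At the head of each earlier walk $w'$ of the run, they pass during $[-\Pi_{w'}-Z/2,-\Pi_{w'}]$, so they meet no other episode of that node. They thus enter node $j$ in $[s_w,s_w+V_j-\varepsilon]$, and

$$Y\ge\sum_{g\ni j}\big(b_g-L+r_g(U_g+V_j-\varepsilon)\big).\tag{11}$$

For item 3, keep the given delays and replace every $b_g$ by $0$ in $a$. The vector $a$ stays positive, so the infinite entries of $d^*$ remain infinite. Let each source emit a packet every $L/r_g$ throughout the construction. The episodes of a node belong to successive rounds of the ring and are disjoint. The packets considered above pass each node before its next round starts. Hence (11) holds with $b_g=0$.

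*Step 4: the gates receive enough data.* Let $z=\varphi'(\sigma_w)\in[0,1]$. By concavity, $e_w-s_w\le zd_j$. Since $\varphi'$ is $1/Z$-Lipschitz, $U_g\ge z\sum_{i\text{ before }j}d_i-S^2/Z$. Therefore

$$e_w-s_w\le(1-\kappa)a_j+z(Md)_j\le(1-\kappa)a_j+\sum_{g\ni j}\frac{r_gU_g}{R_j}+\frac{S^2}Z.$$

Together with (11), this gives (10) as soon as

$$\kappa a_j\ge S^2/Z+2\varepsilon+(2n_j+1)L/R_j\quad\text{for all }j.$$

This holds when $Z$ is large and $\varepsilon$ and $L$ are small.

Finally, consider a packet of $f$ emitted at the start of the run that begins with the whole path of $f$. For item 3, we align the periodic source with this time. The packet is held until the end of every episode of the run. Including the buffer at its destination, which does not change the largest delay, it is delayed by

$$\varphi\Big(\sum_{j:f\ni j}d_j\Big)\ge\sum_{j:f\ni j}d_j-S^2/Z.$$

Let $Z\to\infty$, then $n\to\infty$ and $\kappa\to0$. With the upper bound, this proves all three items. ∎
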